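# HOW THE LIMIT OF KORPELEVICH'S ALGORITHM DEPENDS ON THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the extragradient algorithm with constant step size $0<\alpha<1/L$ for a monotone, $L$-Lipschitz variational inequality. We show that two runs which start $\delta$ apart, one of them within distance $B>\delta$ of a solution, stay within $O(B/\sqrt{\ln(B/\delta)})$ of each other forever. The constant is explicit and depends only on $\alpha L$. For every value of $\alpha L\in(0,1)$, this is the exact worst-case order as $\delta/B\to0$, even for the distance between the two limits in unconstrained problems on $\mathbb R^4$. For gradients of convex functions, the exact worst-case order is $B/\ln(B/\delta)$ in every dimension $d\ge2$.

**Keywords:** Extragradient algorithm; moduli of continuity; stability; metastability

**MSC2020 Classification:** 47J25, 47H05, 49J40, 65K15

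## 1. Introduction

Fix a nonempty closed convex set $C\subseteq\mathbb R^d$ and a monotone mapping $T:C\to\mathbb R^d$ with Lipschitz constant $L$. Denote by $\mathrm{VIP}(T,C)$ the set of those $u^*\in C$ with $\langle Tu^*,u-u^*\rangle\ge0$ for all $u\in C$. Starting from $u^0\in C$, Korpelevich's extragradient algorithm [8] computes

$$\overline u^k=P_C(u^k-\alpha Tu^k),\qquad u^{k+1}=P_C(u^k-\alpha T\overline u^k),$$

where $P_C$ is the metric projection. We always assume $0<\alpha<1/L$ and write

$$q:=\alpha L,\qquad \beta:=1-q^2,\qquad \varphi(u):=\|u-P_C(u-\alpha Tu)\|.$$

We use two classical facts about the algorithm.

**Theorem 1** ([8]). *If $\mathrm{VIP}(T,C)\neq\emptyset$, then $(u^k)$ has a limit $u^\infty\in\mathrm{VIP}(T,C)$.*

**Lemma 2** ([8], see also [11, Lemma 5]). *For $u^*\in\mathrm{VIP}(T,C)$ and all $k$:*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\beta\varphi(u^k)^2.$$

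Pischke [11] gave a rate of metastability for Theorem 1 which depends on the problem only through a few numerical bounds. He also gave a rate of convergence under a regularity assumption, and noted that the examples of Neumann [10] can be adapted to exclude computable rates of convergence in general.

When there are several solutions, the algorithm selects one of them, and we ask how robust this selection is. *Does the map $u^0\mapsto u^\infty$ have an effective modulus of continuity which is as uniform as the rate of metastability in* [11]*? If so, what is the best one?*

For the iterates of a nonexpansive map the question is trivial. However, an extragradient step can increase distances, as shown by Gorbunov, Loizou and Gidel [6]. One could combine a Lipschitz bound for the first $k$ steps with a rate of convergence, but no uniform rate of convergence exists. The closest earlier work we know of is that of Zhang, Yang, Karbasi and He [14]. For saddle point problems on a domain of diameter $D$, with $\alpha=1/L$, they bound the squared deviation of the averaged iterates after $O(1/\varepsilon)$ steps by $O(\min\{\delta^2e^{1/\varepsilon},\delta^2+\varepsilon^{-2},D^2\})$, where $\delta$ is the initial deviation. This bound does not tend to $0$ with $\delta$ uniformly in the number of steps.

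We show that a uniform modulus nevertheless exists, without any regularity assumption and independently of the dimension. If $u^0$ is within distance $B>\delta$ of a solution, a perturbation of size $\delta$ moves every iterate, and hence the limit, by at most

$$\frac{140\,B}{\beta\sqrt{\ln(B/\delta)}}$$

(Theorem 7). For fixed $q$ and $d\ge4$, this is optimal up to a constant factor as $\delta/B\to0$ (Theorem 9). So, in the worst case, about $(B/\varepsilon)^2$ correct digits of the starting point are necessary and sufficient to determine the limit up to $\varepsilon$. For gradients of convex functions and $d\ge2$, the corresponding number is about $B/\varepsilon$ (Theorems 7 and 10). In both lower bounds, the operator is chosen depending on $\delta/B$.

The upper bounds come from Proposition 5, which controls the future distance of two runs by their present distance and the residual $\varphi$. Its proof builds on the monotonicity of the tangent residual due to Cai, Oikonomou and Zheng [3].

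## 2. Preliminary estimates

Put $A:=\alpha T$, which is monotone and $q$-Lipschitz. Let $(u^k)$ and $(v^k)$ be two runs of the algorithm. As $P_C$ is nonexpansive, we have

$$\|u^{k+1}-v^{k+1}\|\le3\|u^k-v^k\|\quad\text{and}\quad|\varphi(u)-\varphi(v)|\le3\|u-v\|.\tag{1}$$

Write $N_C(x)=\{n\mid\langle n,x-y\rangle\ge0\text{ for all }y\in C\}$, so that $z-P_Cz\in N_C(P_Cz)$ for all $z$. Define

$$a_k:=u^k-\overline u^k,\qquad s_k:=\overline u^k-u^{k+1},\qquad b_k:=a_k+s_k=u^k-u^{k+1},$$

$$\overline n_k:=a_k-Au^k\in N_C(\overline u^k),\qquad n_{k+1}:=b_k-A\overline u^k\in N_C(u^{k+1}),$$

and $w_k:=Au^k+n_k$ for $k\ge1$. Then

$$\|w_{k+1}-b_k\|\le q\|s_k\|,\qquad\|w_1\|\le3\varphi(u^0),\qquad\varphi(u^k)\le\|w_k\|\quad(k\geq 1).\tag{2}$$

The first estimate is the Lipschitz condition. The second follows from the first and $\|s_0\|\le q\|a_0\|$. The third holds because $u^k=P_C(u^k+n_k)$.

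The next lemma is the monotonicity result of [3] with its remainder terms retained (see [12, 13] for related inequalities). We include the short proof.

**Lemma 3.** *For $k\ge1$:* $\ \|w_k-a_k\|^2+\beta\|s_k\|^2\le\|w_k\|^2-\|w_{k+1}\|^2$.

*Proof.* The four numbers $\langle Au^k-Au^{k+1},b_k\rangle$, $\langle n_k,a_k\rangle$, $\langle\overline n_k,s_k\rangle$ and $-\langle n_{k+1},b_k\rangle$ are nonnegative. Twice their sum is

$$\begin{aligned}&2\langle w_k,a_k\rangle+2\langle a_k,s_k\rangle-2\langle w_{k+1},b_k\rangle\\&\qquad=\|w_k\|^2-\|w_{k+1}\|^2-\|w_k-a_k\|^2-\|s_k\|^2+\|w_{k+1}-b_k\|^2.\end{aligned}$$

Now apply (2). □

The constraint enters the comparison of two runs through

$$\varepsilon_k:=\langle n_{k+1},u^{k+1}-\overline u^k\rangle,$$

the enlargement parameter in Monteiro and Svaiter's analysis of the algorithm [9]. The direct estimate $\varepsilon_k\le q\|a_k\|\|s_k\|$ is too weak to give the optimal modulus. We obtain a better one by testing monotonicity at an auxiliary point.

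**Lemma 4.** *For $k\ge2$, let $E_k\geq 0$ be given by $E_k^2=(\|w_{k-1}\|^2-\|w_{k+1}\|^2)/\beta$. Then $\|s_k\|\le E_k$ and $\varepsilon_k\le16E_k^2$.*

*Proof.* By Lemma 3, each of $\|s_{k-1}\|$, $\|s_k\|$ and $\|w_k-a_k\|$ is at most $E_k$. Set

$$z:=\tfrac12(u^{k-1}+\overline u^k)\in C,\qquad p:=u^{k-1}-z=z-\overline u^k=\tfrac12(b_{k-1}+a_k).$$

Then $z-u^k=p-a_k=\frac12(b_{k-1}-a_k)$. By (2), we have $\|b_{k-1}-a_k\|\le2E_k$ and

$$\|z-u^k\|\le E_k,\qquad\|w_{k+1}-a_k\|\le2E_k,\qquad\|w_{k+1}-p\|\le3E_k.\tag{3}$$

Using $\langle n_{k+1},u^{k+1}-u^{k-1}\rangle\ge0$ and then monotonicity at $z$ and $u^{k+1}$, we get

$$\tfrac12\varepsilon_k\le\langle n_{k+1},u^{k+1}-z\rangle\le\langle Az-w_{k+1},z-u^{k+1}\rangle=\langle Az-w_{k+1},p+s_k\rangle.$$

Monotonicity at $u^{k-1}$ and $z$, together with $\langle n_{k-1},p\rangle\ge0$, gives $\langle Az,p\rangle\le\langle w_{k-1},p\rangle$. Hence, by (3),

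$$\langle Az-w_{k+1},p\rangle\le\langle w_{k-1}-w_{k+1},p\rangle\le\tfrac12\left(\|w_{k-1}\|^2-\|w_{k+1}\|^2+\|w_{k+1}-p\|^2\right)\le5E_k^2.$$

Finally, $Au^k=a_k-\overline n_k$ and $\langle\overline n_k,s_k\rangle\ge0$ yield

$$\langle Az-w_{k+1},s_k\rangle\le\left(\|Az-Au^k\|+\|a_k-w_{k+1}\|\right)\|s_k\|\le3E_k^2.$$

Adding the last two estimates proves the claim. □

**Proposition 5.** *For all $u^0,v^0\in C$ and all $n$:*

$$\|u^n-v^n\|\le\frac{84\|u^0-v^0\|+36\varphi(u^0)}{\sqrt\beta}.$$

*Proof.* Mark the quantities belonging to $(v^k)$ with a prime. Since $\langle n_{k+1},u^{k+1}-\overline v^k\rangle\ge0$, we have $\langle n_{k+1},\overline u^k-\overline v^k\rangle\ge-\varepsilon_k$. Together with the symmetric estimate and monotonicity, this gives

$$\langle b_k-b_k',\overline u^k-\overline v^k\rangle\ge-\varepsilon_k-\varepsilon_k'.$$

Expanding the square and using Lemma 4, we obtain for $k\ge2$

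$$\begin{aligned}\|u^{k+1}-v^{k+1}\|^2-\|u^k-v^k\|^2&=-2\langle b_k-b_k',\overline u^k-\overline v^k\rangle+\|s_k-s_k'\|^2-\|a_k-a_k'\|^2\\&\le34\left(E_k^2+E_k'^2\right).\end{aligned}$$

By telescoping and (2), $\sum_{k\ge2}E_k^2\le2\|w_1\|^2/\beta\le18\varphi(u^0)^2/\beta$, and likewise for $(v^k)$. Treating the first two steps by (1), we conclude that for all $n$

$$\|u^n-v^n\|\le9\|u^0-v^0\|+\frac{25}{\sqrt\beta}\sqrt{\varphi(u^0)^2+\varphi(v^0)^2}.$$

By (1), the last square root is at most $\sqrt2\varphi(u^0)+3\|u^0-v^0\|$. □

For gradients, we also need the following faster decay of the residual.

**Lemma 6.** *Let $A$ be the restriction to $C$ of the gradient of a differentiable convex function $f$. If $u^*\in\mathrm{VIP}(T,C)$ and $\|u^0-u^*\|\le B$, then $\varphi(u^k)\le40\beta^{-3/2}B/k$ for all $k\ge1$.*

*Proof.* The point $u^*$ minimizes $f$ on $C$. Convexity, (2) and Lemma 2 give

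$$f(u^j)-f(u^{j+1})\ge\langle w_{j+1},b_j\rangle\ge\tfrac12\|w_{j+1}\|^2-\tfrac12\|s_j\|^2,$$

$$f(u^k)-f(u^*)\le\langle w_k,u^k-u^*\rangle\le B\|w_k\|.$$

Moreover, $\|w_k\|\le\|w_1\|\le3B/\sqrt\beta$. Summing over $k\le j<2k$ and using Lemma 3, we get

$$k\|w_{2k}\|^2\le2B\|w_k\|+\|w_k\|^2/\beta\le5\beta^{-3/2}B\|w_k\|.$$

With $M:=20\beta^{-3/2}B$, this reads $(2k\|w_{2k}\|)^2\le M\cdot k\|w_k\|$. By induction, $k\|w_k\|\le M$ whenever $k$ is a power of $2$. As $\|w_k\|$ is nonincreasing, $k\|w_k\|\le2M$ for all $k$, and (2) concludes the proof. □

## 3. Quantitative dependence on the starting point

We first derive the moduli and then show that their orders cannot be improved.

### 3.1. A modulus of continuity

**Theorem 7.** *Let $T$ be monotone and $L$-Lipschitz on $C$, let $0<\alpha<1/L$ and let $u^*\in\mathrm{VIP}(T,C)$. Suppose that $u^0,v^0\in C$ satisfy $\|u^0-u^*\|\le B$ and $\|u^0-v^0\|\le\delta$, where $0<\delta<B$. Then*

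$$\|u^\infty-v^\infty\|\le\sup_n\|u^n-v^n\|\le\frac{140\,B}{\beta\sqrt{\ln(B/\delta)}}.$$

*If $T$ is moreover the restriction of the gradient of a differentiable convex function, then also*

$$\sup_n\|u^n-v^n\|\le\frac{3500\,B}{\beta^2\ln(B/\delta)}.$$

*Proof.* Use (1) up to time $k$ and Proposition 5 from then on. This gives, for every $k$,

$$\sup_n\|u^n-v^n\|\le\frac{84\cdot3^k\delta+36\varphi(u^k)}{\sqrt\beta}.\tag{4}$$

Put $\Lambda:=\ln(B/\delta)$ and $K:=\lfloor\Lambda/(2\ln3)\rfloor$. Then $K+1\ge\Lambda/2.2$ and

$$3^K\delta\le Be^{-\Lambda/2}\le B\min\{\Lambda^{-1/2},\Lambda^{-1}\}.$$

By Lemma 2, some $k\le K$ satisfies $\varphi(u^k)^2\le B^2/(\beta(K+1))$. For this $k$, (4) gives the first claim, since $84+36\sqrt{2.2}<140$. For the second, take $k=K+1$, apply Lemma 6 and note that $3\cdot84+36\cdot40\cdot2.2<3500$. □

As an application, the metastability result of [11] can be made to hold on one interval for all starting points in a ball. Given $\varepsilon>0$, put

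$$X:=C\cap\overline B_B(u^*),\qquad\delta:=B\exp\left(-\left(\frac{420B}{\beta\varepsilon}\right)^2\right).$$

Choose a $\delta$-net $z_1,\dots,z_m\in X$ of $X$ with $m\le(3B/\delta)^d$. Let $(\mathbf z^k)$ be the run of the algorithm for the product operator $T\times\dots\times T$ on $C^m$, started at $(z_1,\dots,z_m)$. This operator is monotone and $L$-Lipschitz, and the starting point is within $B\sqrt m$ of a solution. So [11, Theorem 12] supplies an explicit rate of metastability for $(\mathbf z^k)$.

**Corollary 8.** *Let $g:\mathbb N\to\mathbb N$. Suppose that $\|\mathbf z^i-\mathbf z^j\|\le\varepsilon/3$ for all $i,j\in[N,N+g(N)]$. Then*

$$\forall u^0\in X\ \forall i,j\in[N,N+g(N)]\ \left(\|u^i-u^j\|\le\varepsilon\right).$$

*In particular, any rate of metastability for $(\mathbf z^k)$, evaluated at $\varepsilon/3$ and $g$, bounds such an $N$.*

*Proof.* By Theorem 7, every run starting in $X$ stays within $\varepsilon/3$ of one component of $(\mathbf z^k)$. □

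### 3.2. Optimality for monotone operators

**Theorem 9.** *For each $q\in(0,1)$ there is a $c>0$ with the following property. Whenever $\alpha L=q$ and $0<\delta\le cB$, there are a monotone $L$-Lipschitz mapping $T$ on $C=\mathbb R^4$, a zero $u^*$ of $T$ and starting points with $\|u^0-u^*\|\le B$ and $\|u^0-v^0\|\le\delta$ such that*

$$\|u^\infty-v^\infty\|\ge\frac{cB}{\sqrt{\ln(B/\delta)}}.$$

In the first two coordinates, both runs follow a slow spiral like the one in the lower bound of [5]. Near every second point of the spiral, we insert a small rotation of the other two coordinates. There the algorithm acts as a plain forward step, which expands distances. As in [4], the prescribed pieces are joined by Kirszbraun's theorem [7]: a nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

*Proof.* For $t>0$, the runs for $Tu:=(t/\alpha)A(u/t)$ with step size $\alpha$ are $t$ times the runs for $A$ with step size $1$. So we may assume $\alpha=B=1$. Identify $\mathbb R^4$ with $\mathbb C^2$ and write its points as $u=(x,y)$. Let $N$ be an integer which is sufficiently large in terms of $q$, and put

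$$\kappa:=q/4,\qquad\omega:=1/N,\qquad K:=8N^2,\qquad\lambda:=\omega^2+i\omega.$$

*Step 1: the spiral.* For the operator $x\mapsto\lambda x$, the run starting at $1$ is

$$x_j=\zeta^j,\qquad\overline x_j=(1-\lambda)x_j,\qquad\zeta:=1-\lambda+\lambda^2.$$

(Bars never denote complex conjugation.) Since $\log\zeta=-i\omega-\frac32\omega^2+O(\omega^3)$, we have $\zeta=e^{-a-ib}$ with $a\in[\omega^2,2\omega^2]$ and $b\in[\omega/2,2\omega]$. Thus $|x_j|\ge e^{-16}$ for $j\le K$. For $1\le n\le N$, we have $|1-\zeta^n|\ge\sin(nb)\ge\omega/4$. For $n>N$, we have $|1-\zeta^n|\ge1-e^{-n\omega^2}\ge\frac12\min\{1,n\omega^2\}$. With $\sigma:=e^{-16}\omega/384$, both cases give

$$|x_{j+n}-x_j|\ge12\sigma\left(1+\frac{\min\{n,K\}}N\right)\qquad(0\le j<K,\ n\ge1).\tag{5}$$

Since $N$ is large, we also have $\omega\le\kappa/2$ and

$$|\overline x_j-x_{j+1}|\le|\lambda|^2\le\sigma/4\qquad(j\ge0).\tag{6}$$

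*Step 2: cells along the spiral.* Put

$$h:=\frac{\omega\sigma}2,\qquad t_l:=1+\frac{\max\{0,l-N^2\}}N,\qquad\rho_j:=h\,t_{\lfloor j/4\rfloor}.$$

For $j<K$, define in real coordinates

$$D_j:=\operatorname{diag}(\sigma^{-1},\sigma^{-1},\rho_j^{-1},h^{-1}),\qquad\eta_j(u):=D_j(u-(x_j,0)),\qquad U_j:=\{u\mid\|\eta_j(u)\|\le3\}.$$

Note that $\|D_j\|=1/h$. The rest of the spiral is covered by

$$U_K:=\{(x,y)\mid|x-x_j|\le\sigma\text{ for some }j\ge K,\ |\operatorname{Re}y|\le\rho_K,\ |\operatorname{Im}y|\le h\}.$$

By (5), the sets $U_0,\dots,U_K$ are pairwise disjoint. With $P$ the projection onto the closed unit ball, let

$$G_j:=\kappa h^2D_j(\eta_j-P\eta_j)\quad(j<K),\qquad G_K:=0,$$

and define $Su:=(\omega^2x,0)+G_j(u)$ for $u\in U_j$. We claim that

$$\|Su-Su'\|^2\le2\kappa\langle Su-Su',u-u'\rangle\qquad\text{for all }u,u'\in\textstyle\bigcup_jU_j.\tag{7}$$

For $j<K$, the map $G_j$ is $\kappa$-Lipschitz and is the gradient of the convex function $\frac12\kappa h^2\|\eta_j-P\eta_j\|^2$. So on each single cell, $S$ agrees with the $2\kappa$-Lipschitz gradient of a convex function on $\mathbb R^4$. For such gradients, (7) is the Baillon–Haddad theorem [2, Corollary 18.17].

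Now let $u\in U_j$ and $u'\in U_k$ with $j<k\le K$. By (5),

$$R:=\frac{|x-x'|}{6\sigma}\ge1+\frac{k-j}N\ge\frac{\rho_k}{\rho_j}\geq 1.$$

Hence $\|D_j(u-u')\|\le6R+6R+6\le18R$, and the same bound holds for $D_k$ if $k<K$. As $\|\eta-P\eta\|\le2$ for $\|\eta\|\le3$, and $\omega^2|x-x'|^2=144h^2R^2$, we get

$$\langle Su-Su',u-u'\rangle\ge144h^2R^2-72\kappa h^2R\ge72h^2R^2,$$

$$\|Su-Su'\|\le12\omega hR+4\kappa h\le10\kappa hR.$$

This proves (7), which says that $\mathrm{Id}-S/\kappa$ is nonexpansive. By Kirszbraun's theorem, $S$ extends to $\mathbb R^4$ with (7) preserved. The extension is monotone and $2\kappa$-Lipschitz.

*Step 3: inserting rotations.* Let $J(x,y):=(0,iy)$ and $\chi(t):=\min\{1,\max\{0,3-t\}\}$. Define

$$Q_j:=\frac{\kappa h^2}6\chi(\|\eta_j\|)D_jJ\eta_j,\qquad Au:=(i\omega x,0)+Su+\sum_{l<2N^2}\left(Q_{4l+1}(u)-Q_{4l+3}(u)\right).$$

The map $\eta\mapsto\chi(\|\eta\|)J\eta$ is $4$-Lipschitz, and the $Q_j$ have disjoint supports. So $A$ has Lipschitz constant at most $\omega+2\kappa+\kappa\le q$.

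A Lipschitz map on $\mathbb R^4$ is monotone if the quadratic form of its derivative is nonnegative almost everywhere. The derivative of $Q_j$ is skew-symmetric where $\|\eta_j\|<2$ and zero where $\|\eta_j\|>3$. Where $2<\|\eta_j\|<3$, the derivative of $P$ at $\eta_j$ has norm at most $1/2$, and so for every $\xi\in\mathbb R^4$

$$\langle S'(u)\xi,\xi\rangle\ge\tfrac12\kappa h^2\|D_j\xi\|^2\ge\tfrac16\kappa h^2\|\eta_j(u)\|\,\|D_j\xi\|^2\ge|\langle Q_j'(u)\xi,\xi\rangle|.$$

Thus $A$ is monotone.

Let $V_j:=\{u\mid\|\eta_j(u)\|\le1\}$ for $j<K$ and $V_j:=U_K$ for $j\ge K$. By construction,

$$A(x,y)=(\lambda x,i\gamma_jy)\quad\text{on }V_j,\tag{8}$$

where $\gamma_{4l+1}=-\gamma_{4l+3}=\kappa/(6t_l)$ for $l<2N^2$, and all other $\gamma_j$ are $0$.

*Step 4: the two runs.* Put $\theta:=\kappa^2/72$ and define positive reals $r_0,\dots,r_{2N^2}$ by

$$r_{2N^2}:=\frac{\theta hN}8,\qquad r_{l+1}=(1+\gamma_{4l+1}^2)\,r_l.$$

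Note that $\ln(1+\gamma_{4l+1}^2)\ge\theta/t_l^2$. For $N^2\le l\le2N^2$, we have

$$\sum_{n=l}^{2N^2-1}\frac1{t_n^2}\ge N\sum_{n=l}^{2N^2-1}\left(\frac1{t_n}-\frac1{t_{n+1}}\right)\ge\frac N{t_l}-1.$$

Using $e^{-t}\le1/t$ and $e^\theta\le2$, we obtain $r_l\le\frac18\theta hNe^\theta e^{-\theta N/t_l}\le ht_l/4$ for these $l$. Since $t_l=1$ for $l\le N^2$, it follows that

$$r_l\le ht_l/4\quad\text{for all }l,\qquad r_0\le e^{-\theta N^2}.\tag{9}$$

Starting from $y_0:=r_0$, define $\overline y_j:=(1-i\gamma_j)y_j$ and $y_{j+1}:=y_j-i\gamma_{j+1}\overline y_j$. For $l<2N^2$ and $\gamma:=\gamma_{4l+1}$, induction gives the following values, as well as $y_{4l+4}=r_{l+1}$.

| $j$ | $4l$ | $4l+1$ | $4l+2$ | $4l+3$ |
|---|---|---|---|---|
| $y_j/r_l$ | $1$ | $1-i\gamma$ | $1-i\gamma$ | $1+\gamma^2$ |
| $\overline y_j/r_l$ | $1$ | $(1-i\gamma)^2$ | $1-i\gamma$ | $(1+i\gamma)(1+\gamma^2)$ |

By (9), these $y_j$ and $\overline y_j$ have real parts of modulus at most $2r_l\le\rho_j/2$ and imaginary parts of modulus at most $2\gamma r_l\le h/4$. For $j\ge K$, we have $y_j=\overline y_j=r_{2N^2}\le\rho_K$. With (6), this shows that $(x_j,y_j)\in V_j$ and $(\overline x_j,\overline y_j)\in V_{j+1}$ for all $j$.

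By (8), $v^j:=(x_j,y_j)$ is therefore a run of the algorithm for $A$, and for the same reason so is $u^j:=(x_j,0)$. By continuity, $u^*:=0$ is a zero of $A$. We have $\|u^0\|=1$, $\|u^0-v^0\|\le e^{-\theta N^2}$ and

$$\|u^\infty-v^\infty\|=r_{2N^2}=\frac{\theta e^{-16}}{6144\,N}.$$

It remains to take $N:=\lceil\sqrt{\ln(1/\delta)/\theta}\rceil$, which is large enough when $c$ is small. □

### 3.3. Optimality for gradients

**Theorem 10.** *For each $q\in(0,1)$ there is a $c>0$ with the following property. Whenever $\alpha L=q$ and $0<\delta\le cB$, there are a convex function on $C=\mathbb R^2$ with $L$-Lipschitz gradient $T$, a minimizer $u^*$ and starting points with $\|u^0-u^*\|\le B$ and $\|u^0-v^0\|\le\delta$ such that*

$$\|u^\infty-v^\infty\|\ge\frac{cB}{\ln(B/\delta)}.$$

We place thin regions of curvature one after another along the two runs. This idea is due to Attia and Koren [1], who used it on the real line for Nesterov's method.

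*Proof.* We work with step size $1$ and rescale at the end. Identify $\mathbb R^2$ with $\mathbb C$, fix $m\ge1$, and put $\kappa:=q/5$, $\tau:=\kappa^2/2$ and $\mu:=\kappa/100$. The *wall* with unit normal $p$, height $e>0$ and level $\ell$ is the map

$$W(x):=\min\{e,\max\{0,e+\kappa(\langle p,x\rangle-\ell)\}\}\,p.$$

It is the $\kappa$-Lipschitz gradient of a convex function. We say that $x$ lies *before* the wall if $\langle p,x\rangle\le\ell-e/\kappa$, *inside* it if $\ell-e/\kappa\le\langle p,x\rangle\le\ell$, and *behind* it if $\langle p,x\rangle\ge\ell$.

*Step 1: normals and heights.* Define $\Delta_{l+1}:=(1-(-1)^li\tau)\Delta_l$, where $\Delta_0$ is the positive multiple of $i$ for which $4\sum_{l\le m}|\Delta_l|=\mu$. The moduli $|\Delta_l|$ grow geometrically. Hence $|\Delta_0|\le(1+\tau^2)^{-m/2}$ and $|\Delta_m|\ge c_1$, where $c_1>0$ depends only on $q$. For $l<m$, set

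$$p_{2l+2}:=-i\frac{\Delta_l}{|\Delta_l|},\qquad p_{2l+1}:=\frac1{\sqrt2}\left(p_{2l+2}+(-1)^l\frac{\Delta_l}{|\Delta_l|}\right),\qquad e_{2l+1}:=e_{2l+2}:=2|\Delta_l|.$$

Only four different normals occur. Those with even index make an angle of less than $2^\circ$ with the positive real axis, and the others an angle of less than $47^\circ$.

Let $W_n$ be the wall with normal $p_n$, height $e_n$ and a level $\ell_n$ to be chosen. Put $g_n:=-1+\sum_{j=1}^ne_jp_j$ and

$$A_0:\equiv g_0,\qquad A_n:=g_{n-1}+W_n\quad(1\le n\le2m),\qquad A_{2m+1}:\equiv g_{2m}.$$

For now, generate points from $u^0:=0$ by

$$\overline u^n:=u^n-A_nu^n,\qquad u^{n+1}:=u^n-A_{n+1}\overline u^n\qquad(0\le n\le2m),\tag{10}$$

and in the same way from $v^0:=\Delta_0$.

*Step 2: levels.* Suppose that $\ell_1,\dots,\ell_{2l}$ have been chosen so that $v^{2l}-u^{2l}=\Delta_l$, where $l<m$. Let $n:=2l+1$, $x:=u^{2l}-g_n$ and $\ell_n:=\langle p_n,x\rangle+e_n/2$. At both $x$ and $x+\Delta_l$, the functional $\langle p_n,\cdot\rangle$ takes a value in $[\ell_n-e_n,\ell_n]$, so these points lie inside $W_n$.

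Each of $\overline u^{2l}-x$ and $\overline v^{2l}-(x+\Delta_l)$ has the form $e_np_n+tp_{2l}$ with $t\ge0$, where the second term is absent for $l=0$. As $\langle p_n,p_{2l}\rangle\ge0$, the points $\overline u^{2l}$ and $\overline v^{2l}$ lie behind $W_n$. Therefore $u^n=x$, $v^n=x+\Delta_l$ and

$$\overline v^n-\overline u^n=\Delta_l-\kappa\langle p_n,\Delta_l\rangle p_n.$$

This vector has length at most $e_{n+1}/2$. So, with $\ell_{n+1}:=\langle p_{n+1},\overline u^n\rangle+e_{n+1}/2$, both $\overline u^n$ and $\overline v^n$ lie inside $W_{n+1}$. Since $p_{n+1}\perp\Delta_l$,

$$v^{n+1}-u^{n+1}=\Delta_l+\kappa^2\langle p_n,\Delta_l\rangle\langle p_{n+1},p_n\rangle p_{n+1}=\Delta_{l+1}.$$

This completes the induction. As $A_{2m+1}$ is constant, also $v^{2m+1}-u^{2m+1}=\Delta_m$.

*Step 3: a single operator.* In (10), the map $A_n$ is evaluated only on $X_n:=\{u^n,v^n,\overline u^{n-1},\overline v^{n-1}\}$, where $X_0:=\{u^0,v^0\}$. All values of all $A_n$ are within $\mu$ of $-1$. Thus $X_n\subseteq\overline B_{3\mu}(u^n)$, and $\langle p_j,u^{n+1}-u^n\rangle\ge1/2$ for all $j$ and $n$. The wall $W_j$ has width $e_j/\kappa\le1/100$ and has a point of $X_j$ inside it. Consequently, $X_n$ lies behind $W_j$ for $j<n$ and before $W_j$ for $j>n$. For the same reason, no point lies inside two walls with the same normal, so $\sum_jW_j$ is $4\kappa$-Lipschitz.

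Add a last wall $W$ with height $e:=|g_{2m}|$, normal $p:=-g_{2m}/e$ and level $\langle p,u^{2m+1}\rangle+1+e/\kappa$. All $X_n$ lie before it. Then

$$A:=-1+\sum_{j=1}^{2m}W_j+W$$

is the $q$-Lipschitz gradient of a convex function, and it agrees with $A_n$ on $X_n$. So (10) describes the first $2m+1$ steps of the two runs for $A$.

The rays $u^{2m+1}+[0,\infty)p$ and $v^{2m+1}+[0,\infty)p$ lie behind all $W_j$. On them, $A$ is a nonpositive multiple of $p$, so each run stays on its ray from then on. The point $u^*:=u^{2m+1}+(1+e/\kappa)p$ is a zero of $A$ with $|u^*|\le c_2m$, where $c_2\ge1$ depends only on $q$. By Theorem 1, both runs converge. The angle between $\Delta_m$ and $p$ is within $3^\circ$ of a right angle, so $|u^\infty-v^\infty|\ge c_1/2$.

Finally, take $m:=\lceil2\ln(B/\delta)/\ln(1+\tau^2)\rceil$ and rescale as in the proof of Theorem 9, with $t=B/(c_2m)$. □

Both examples extend to higher dimensions by adding coordinates on which the operator acts as zero. For $d=1$, an extragradient step multiplies $u-v$ by a factor $p'(1-a'p(1-a))$, where $a,a'\in[0,q]$ are difference quotients of $A$ and $p,p'\in[0,1]$ are difference quotients of $P_C$. It is therefore nonexpansive.

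For gradients, this settles the worst-case order in every dimension. For general monotone operators in dimensions $2$ and $3$, our results only place it between $B/\ln(B/\delta)$ and $B/\sqrt{\ln(B/\delta)}$. We have not tried to optimize the dependence of the constants on $q$.
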